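# The Price of Equal Weights: Complete Subset Averaging with Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete subset averaging (CSA) builds the first stage of an instrumental variables estimator by giving equal weight to all regressions on $k$ of the $K$ instruments. We determine how much efficiency the equal weights can cost when the standardized first-stage coefficients are random effects. For every instrument matrix, LIML with a CSA first stage has variance at most $9/2-2\sqrt2\approx1.67$ times the efficiency bound, apart from a term that vanishes as the concentration parameter grows. The constant is sharp. It is attained by taking $k$ to be $2-\sqrt2$ times the concentration parameter, whatever the correlations among the instruments. A feasible version is consistent down to the identification threshold and gives valid confidence intervals without sample splitting. By contrast, the best single subset and the best weighted average of nested subsets can lose a factor that grows polynomially in $K$.

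## 1 Introduction

When a linear instrumental variables (IV) model has many instruments, the precision of the estimate depends on how the first stage is regularized. Donald and Newey (2001) select a set of instruments. Kuersteiner and Okui (2010) average nested first stages with estimated weights. Carrasco (2012) and Hansen and Kozbur (2014) shrink the first stage.

Lee and Shin (2021), building on the forecasting method of Elliott, Gargano, and Timmermann (2013), propose *complete subset averaging* (CSA): average the first stages of all subsets of size $k$, with equal weights. The method needs neither an ordering of the instruments nor estimated weights, and it does very well in their simulations with correlated instruments. Their optimality theorem, however, compares CSA only with CSA at other subset sizes. It assumes strong identification and requires a typical subset to approximate the whole first stage. They leave many weak instruments and limited information maximum likelihood (LIML) for future work. The question behind the method therefore remains open: how much can equal weights lose against the best weights, or against the best estimator of any kind?

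In this paper we answer that question for an arbitrary instrument matrix. The benchmark is a random-effects first stage, which expresses the premise that no instrument is known to matter more than another. Let $\mu^2$ be the expected concentration parameter, and let $J^*$ be the normalized Fisher information about the structural coefficient.

We make three contributions. First, we show that the worst-case ratio of the variance of CSA-LIML to the efficiency bound is, in the limit $J^*\to\infty$, exactly
$$\gamma=\Big(2-\frac1{\sqrt2}\Big)^2=\frac92-2\sqrt2\approx1.672 .$$
Equal weights thus lengthen confidence intervals by at most 29.3%. The upper bound is a finite-sample inequality with no condition on the number, rank or correlation of the instruments. Second, we give a data-driven subset size that attains the guarantee. The resulting $t$-statistic is asymptotically normal whenever $J^*\to\infty$, and no consistent estimator exists when $J^*$ is bounded. Third, we show that averaging over many non-nested subsets is essential. With $\kappa=K/J^*\ge1$, the worst cases are as follows.

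| First stage | Worst-case variance ratio |
|---|---|
| All instruments | order $\kappa$ |
| Best single subset, or best weighted average of nested subsets | order $\kappa^{1/3}$ |
| Best nonnegative average of $R$ subsets | order $1+(\kappa/R^2)^{1/3}$ |
| Equal weights on all subsets of size $k$ | $9/2-2\sqrt2$ |

The difficulty is that the average of the projection matrices has no useful closed form. It need not commute with the ridge smoother or be close to it. We bound it from below, in the positive semidefinite order, by a ridge smoother with instrument-specific penalties. Its trace is at most $k$, which limits how far it can exceed that bound. These two facts determine the sharp constant.

Two limitations should be noted. First, the sharp constant refers to a dense first stage. A correctly tuned ridge first stage attains the bound there, so we do not claim that CSA improves on ridge, and we say nothing about sparse first stages. Section 4.2 gives a version for fixed first stages with a larger constant. Second, we consider one endogenous regressor and homoskedastic errors. The finite-sample results treat the reduced-form covariance matrix as known, and the feasible estimator requires vanishing leverage.

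We close with related work. LeJeune, Javadi, and Baraniuk (2020) show that tuned least squares ensembles asymptotically match ridge regression for isotropic Gaussian regressors. Patil and LeJeune (2024) treat asymptotically free sketches, Ruben and Pehlevan (2023) study feature subsampling with correlated random regressors, and Cui, Hu, and Zheng (2025) compare subset averages under orthogonality. Boot and Nibbering (2019) bound the forecast error of random subspace methods. Cui and Yang (2026) study the gains from optimally weighted non-nested models. We know of no earlier constant-factor efficiency guarantee for equal weights that holds for every design.

Random-effects first stages go back to Chamberlain and Imbens (2004), and Farmbacher et al. (2024) use them to study ridge IV. Carrasco and Tchuente (2015) study regularized LIML. The condition $J^*\to\infty$ is the counterpart, for correlated instruments, of the condition $\mu^2/\sqrt K\to\infty$ in Chao and Swanson (2005) and Mikusheva and Sun (2022). On the technical side, a ridge-type lower bound for an expected projection appears in Qu et al. (2016). Adding one column at a time and using concavity of the residual is a device of Chen et al. (2025).

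Section 2 describes the model and the estimator. Section 3 gives the efficiency bound, the sharp constant and the feasible procedure. Section 4 treats few subsets, nested subsets and fixed first stages. The Appendix contains the proofs.

## 2 Model and Estimator

The model is
$$y=X\beta+\varepsilon,\qquad X=f+u,\qquad f=Z\pi, \tag{1}$$
where $y$ and $X$ are $N\times1$ and $Z$ is a nonrandom $N\times K$ matrix. Its columns $z_1,\dots,z_K$ are scaled to unit length, which does not affect CSA. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $\preceq$ for the positive semidefinite order.

**Assumption 1.**

(i) The pairs $(\varepsilon_i,u_i)$ are i.i.d. with mean zero and nonsingular covariance matrix. Write $u_i=\phi\varepsilon_i+v_i$ with $E[\varepsilon_iv_i]=0$, and let $\sigma_\varepsilon^2$ and $\sigma_v^2$ be the variances of $\varepsilon_i$ and $v_i$.

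(ii) The vector $\pi$ is independent of the errors, and $E[\pi\pi']=\sigma_v^2\mu^2I/K$ for some $\mu^2>0$.

Thus $\mu^2=E\|f\|^2/\sigma_v^2$. Part (ii) holds for any fixed nonzero vector whose entries are given random signs and a random order. CSA is invariant to the signs and the order of the instruments. The *normal model* is Assumption 1 with normal errors and mean-zero normal $\pi$.

For $S\subset\{1,\dots,K\}$, let $P_S$ be the projection on the span of $\{z_j:j\in S\}$. The CSA matrix is
$$P^k=\binom Kk^{-1}\sum_{|S|=k}P_S .$$
We set $P^0=0$, and $P^k=P^K$ for $k>K$. Define
$$A=P^1=ZZ'/K,\qquad B=\mu^2A,\qquad H=B(I+B)^{-1}.$$
The matrix $H$ is the ridge smoother with penalty $K/\mu^2$.

Let $\Omega$ be the covariance matrix of the reduced-form errors $(\varepsilon_i+\beta u_i,u_i)$. For a nonzero symmetric matrix $W$, the LIML estimator with first stage $W$ minimizes
$$\frac{(y-Xb)'W(y-Xb)}{(1,-b)\,\Omega\,(1,-b)'} . \tag{2}$$
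*CSA-LIML* takes $W=P^k$. We use LIML because the CSA-2SLS moment $X'P^k\varepsilon$ has mean $\phi\sigma_\varepsilon^2\operatorname{tr}P^k$, which is not negligible when $k$ is of order $\mu^2$.

The first-order condition of (2) is
$$\psi(b)=(y-Xb)'W\{X-\phi(b)(y-Xb)\}=0,\qquad \phi(b)=\frac{\Omega_{12}-b\,\Omega_{22}}{(1,-b)\,\Omega\,(1,-b)'}.$$
Put
$$n(W)=\operatorname{tr}(WB),\qquad d(W)=\operatorname{tr}\{W^2(I+B)\},\qquad J(W)=\frac{n(W)^2}{d(W)} . \tag{3}$$
Then $\psi(\beta)=\varepsilon'W(f+v)$ has mean zero, and the expected derivative of $\psi$ at $\beta$ is $-\sigma_v^2n(W)$. With normal errors, the variance of $\psi(\beta)$ is $\sigma_\varepsilon^2\sigma_v^2d(W)$. The sandwich variance of the estimator is therefore
$$\frac{\sigma_\varepsilon^2}{\sigma_v^2\,J(W)} .$$
We abbreviate $n_k=n(P^k)$ and $d_k=d(P^k)$.

## 3 Subset Size and Efficiency

### 3.1 The Efficiency Bound

Define
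$$J^*=\operatorname{tr}\{B^2(I+B)^{-1}\},\qquad V(W)=J^*/J(W).$$
Note that $J^*\le\operatorname{tr}B=\mu^2$. In limits, $Z$, $K$ and $\mu^2$ may depend on $N$. We call a sequence *regular* if $J^*\to\infty$ and $\|B\|_{op}/J^*\to0$, so that no single direction carries a fixed share of the information. The next result follows from standard arguments and fixes the benchmark.

**Proposition 1.** *(i) $J(W)\le J(H)=J^*$ for every $W$.*

*(ii) Consider the normal model with $\Omega$ fixed and with $\Omega$ and $\mu^2$ known. The Fisher information for $\beta$ is $J^*\sigma_v^2/\sigma_\varepsilon^2$. If $J^*$ stays bounded, no estimator is consistent at two distinct values of $\beta$. Along a regular sequence, every estimator $\tilde\beta$ satisfies*
$$\lim_{c\to\infty}\liminf_{N\to\infty}\sup_{|b-\beta|\le c/\sqrt{J^*}}E_b\,\ell\big(\sqrt{J^*}(\tilde\beta-b)\big)\ \ge\ E\,\ell\big(\mathcal N(0,\sigma_\varepsilon^2/\sigma_v^2)\big) \tag{4}$$
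*for every loss $\ell(t)$ that is a bounded, continuous, nondecreasing function of $|t|$.*

Hence $V(W)$ is the ratio of the variance to the efficiency bound. It is also the loss relative to optimal model averaging, because $H$ is itself an average of the $2^K$ matrices $P_S$, with weights proportional to $\det(\mu^2Z_S'Z_S/K)$ (Leamer and Chamberlain, 1976; Mutný, Dereziński, and Krause, 2020).

**Example (Orthogonal and equicorrelated instruments).** For orthogonal instruments, $J^*=\mu^4/(K+\mu^2)$ and $V(P^k)=1$ for all $k$. Then $J^*\to\infty$ if and only if $\mu^2/\sqrt K\to\infty$. If all correlations equal a fixed $\rho>0$, then $B$ has an eigenvalue of at least $\rho\mu^2$. In that case $J^*\to\infty$ as soon as $\mu^2\to\infty$, however large $K$ is.

### 3.2 The Price of Equal Weights

Let $s_0=2-\sqrt2$. For $\mu^2\ge2$, let $k_*$ be the smallest positive integer with
$$k+\sqrt{k(k-1)/2}\ \ge\ \mu^2 .$$
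Since $1/s_0=1+1/\sqrt2$, we have $s_0\mu^2\le k_*\le s_0\mu^2+2$. Also $k_*\le\mu^2$, because $k=\lfloor\mu^2\rfloor$ satisfies the inequality. For $\mu^2<2$, let $k_*=1$.

**Theorem 1.** *(i) For every $N$, $K$, $Z$ and $\mu^2>0$,*
$$V(P^{k_*})\le\Big(2-\frac1{\sqrt2}+\frac1{\mu^2}\Big)^2 . \tag{5}$$

*(ii) There is a regular sequence, with $Z$ of full column rank and $\max_iP^K_{ii}\to0$, along which*
$$\min_{1\le k\le K}V(P^k)\to\gamma=\frac92-2\sqrt2 .$$

The size $k_*$ does not depend on $Z$. By part (ii), no choice of $k$ that uses $Z$ has a better worst case.

The least favorable design has clusters of nearly identical instruments. Some clusters are weak and some are strong. The weak clusters call for a large $k$. But a subset that meets a cluster twice picks up a direction containing almost no signal. In the least favorable design these directions are the same for all subsets, so averaging does not damp them. The constant $\gamma$ results from this trade-off.

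Theorem 1 also applies to forecasting. Suppose that $x=g+w$, where $g$ and $w$ are independent, $E[gg']=B$, $Ew=0$ and $E[ww']=I$. The risk reduction $E\|g\|^2-E\|g-cWx\|^2$ equals $2c\,n(W)-c^2d(W)$, whose maximum over $c$ is $J(W)$. As $\mu^2\to\infty$, a rescaled complete subset regression therefore achieves at least $1/\gamma\approx59.8\%$ of the risk reduction of optimal ridge regression on every design. This share cannot be improved.

### 3.3 Implementation and Inference

Let $\bar K=\operatorname{rank}Z$ and $\hat\Omega=[y,X]'(I-P^K)[y,X]/(N-\bar K)$. Let $\hat n_k\ge0$ be the difference between the two roots $\lambda$ of
$$\det\big([y,X]'P^k[y,X]-\lambda\hat\Omega\big)=0 . \tag{6}$$
It estimates $n_k=\mu^2\operatorname{tr}(P^kP^1)$. We choose the subset size in two plug-in steps:
$$T(k)=\max\Big\{1,\Big\lceil\frac{s_0\,\hat n_k}{\operatorname{tr}(P^kP^1)}\Big\rceil\Big\},\qquad \hat k=T(T(1)).$$
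No search over $k$ and no preliminary estimate of $\beta$ is needed.

Let $\hat\beta$ minimize (2) with $W=P^{\hat k}$ and with $\hat\Omega$ in place of $\Omega$. Let $\hat c$ be the generalized eigenvector for the larger root of (6) at $\hat k$, normalized by $\hat c'\hat\Omega\hat c=1$, and put $\hat x=[y,X]\hat c$. The standard error, in the spirit of Bekker (1994), is
$$\widehat{se}=\frac{(1,-\hat\beta)\,\hat\Omega\,(1,-\hat\beta)'}{(\det\hat\Omega)^{1/2}}\cdot\frac{\|P^{\hat k}\hat x\|}{\hat n_{\hat k}} .$$

**Assumption 2.** (i) The coefficient $\beta$ and the law of the errors do not depend on $N$, and the errors have finite eighth moments. (ii) The vector $\pi$ is mean-zero normal. (iii) $\max_iP^K_{ii}\to0$. (iv) $J^*\to\infty$.

Part (iii) is the usual leverage condition and implies $\bar K/N\to0$. Part (iv) is necessary by Proposition 1. The errors need not be normal, and the correlations among the instruments are unrestricted.

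**Theorem 2.** *Under Assumptions 1 and 2, $\hat\beta-\beta=O_p(1/\sqrt{J^*})$ and*
$$(\hat\beta-\beta)/\widehat{se}\ \xrightarrow{d}\ \mathcal N(0,1).$$
*If the sequence is regular, then also*
$$\sqrt{J(P^{k_*})}\,(\hat\beta-\beta)\ \xrightarrow{d}\ \mathcal N(0,\sigma_\varepsilon^2/\sigma_v^2),\qquad J(P^{k_*})\,\widehat{se}^{\,2}\ \xrightarrow{p}\ \sigma_\varepsilon^2/\sigma_v^2 .$$
*In that case the asymptotic variance of $\hat\beta$ is at most $\gamma$ times the bound in (4).*

## 4 Efficiency under Other Circumstances

### 4.1 Few Subsets and Nested Subsets

In practice $P^k$ is replaced by an average over $R$ random subsets. Lee and Shin use $R=100$ and support this choice by simulation. The next theorem shows how large $R$ must be.

**Theorem 3.** *Let $\mu^2\ge2$ and $\kappa=K/J^*$.*

*(i) Let $\breve P$ be the average of $P_S$ over $R$ independent uniform subsets of size $\min(k_*,K)$. Then, with the expectation taken over the subsets,*
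$$\frac{J^*}{E\,J(\breve P)}\le V(P^{k_*})+\frac{11\sqrt\kappa}{R}.$$

*(ii) Some equal-weight average $W$ of $R$ matrices $P_S$, not necessarily distinct, satisfies*
$$V(W)\le V(P^{k_*})+6(\kappa/R^2)^{1/3}.$$

*(iii) Let $m\ge2$ and $M\ge\max(2,R^2)$. Take $m$ mutually orthogonal blocks of $M$ instruments, with correlation $\rho=(MR)^{-1/3}$ within blocks, and let $\mu^2=m/\rho$. Then $m/2\le J^*\le3m$, and every nonzero nonnegative combination $W$ of $R$ matrices $P_S$ satisfies*
$$V(W)\ge\tfrac1{41}(\kappa/R^2)^{1/3}.$$
*In the design with $R=1$, this bound also holds for every nonzero linear combination of projections on nested subsets, however many are used.*

Thus $R$ of order $\sqrt\kappa$ is necessary and sufficient for a bounded worst-case loss, and $R\gg\sqrt\kappa$ random draws preserve the constant $\gamma$.

Part (iii) covers the classes of first stages used by Donald and Newey (2001) and Kuersteiner and Okui (2010). The subsets, their order and their weights may be chosen with knowledge of $Z$ and $\mu^2$, though not of the realized $\pi$. In this sense the advantage of CSA with correlated instruments, which Lee and Shin observe in simulations, can be arbitrarily large.

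Using all instruments can be worse still. We have
$$V(P^K)=J^*(\bar K+\mu^2)/\mu^4\le1+\kappa. \tag{7}$$
In the block design with $\rho=1/2$ and $\mu^2=2m$, this ratio is at least $\kappa/16$.

### 4.2 A Fixed First Stage

Now let $f\in\mathbb R^N$ be fixed, not necessarily in the span of $Z$, and put $g=f/\sigma_v$. With normal errors, the calculation in Section 2 gives the sandwich variance $\sigma_\varepsilon^2/\{\sigma_v^2J_f(W)\}$, where
$$J_f(W)=\frac{(g'Wg)^2}{\|Wg\|^2+\|W\|^2}.$$
For an integer $k\ge1$, define $H$ and $J^*$ with $\mu^2=k$. For $0<\theta<1$, let
$$\mathcal F=\{f:\ g'Hg\ge\theta J^*\}.$$
With orthogonal instruments, $\mathcal F$ is the usual class of first stages whose concentration parameter is at least $\theta k$.

**Corollary 1.** *For every $Z$ and every $f\in\mathcal F$, $J_f(P^k)\ge\theta^2J^*/(3+\theta)$. Along a regular sequence with normal errors, (4) holds for fixed first stages when the supremum is also taken over $f\in\mathcal F$.*

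So on this class the sandwich variance of CSA-LIML is within a constant factor of the minimax bound. The factor approaches 4 as $\theta\to1$.

## Appendix: Proofs and Lemmas

Write $Q_k=I-P^k$ and $G_t=(I+tA)^{-1}$. Angle brackets denote the average over $j=1,\dots,K$, so that $\operatorname{tr}(AW)=\langle z_j'Wz_j\rangle$. The lemmas are in Section A.6.

### A.1 Proof of Proposition 1

(i) We have $n(W)=\operatorname{tr}\{W(I+B)H\}$ and $n(H)=d(H)=J^*$. The Cauchy–Schwarz inequality gives $n(W)^2\le d(W)J^*$.

(ii) We use a polar parametrization, as in Chamberlain (2007). Since $\det\Omega=\sigma_\varepsilon^2\sigma_v^2$, the vector $a_\vartheta=\sigma_v\Omega^{-1/2}(\beta,1)'$ has unit length. Its angle $\vartheta$ satisfies $|d\vartheta/d\beta|=\sigma_v/\sigma_\varepsilon$.

The matrix $Y=[y,X]\Omega^{-1/2}$ equals $ga_\vartheta'$ plus standard normal noise, with $g\sim\mathcal N(0,B)$. Up to terms free of $\vartheta$, its log-likelihood is $\frac12a_\vartheta'Y'HYa_\vartheta$. Under $\vartheta$, the vectors $x=Ya_\vartheta\sim\mathcal N(0,I+B)$ and $e=Ya_\vartheta^\perp\sim\mathcal N(0,I)$ are independent. The log-likelihood ratio of $\vartheta+t$ to $\vartheta$ is
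$$\sin t\cos t\;e'Hx-\tfrac12\sin^2t\,(x'Hx-e'He).$$

The score $e'Hx$ has variance $J^*$, which gives the Fisher information. The last bracket has mean $J^*$, so all Kullback–Leibler divergences are at most $J^*/2$. If $J^*$ is bounded, no two values of $\beta$ can be distinguished consistently.

The bracket has variance $2\operatorname{tr}B^2+2\operatorname{tr}H^2\le2(2+\|B\|_{op})J^*$. Given $x$, the score is $\mathcal N(0,\|Hx\|^2)$, and $\|Hx\|^2$ has mean $J^*$ and variance at most $2\|B\|_{op}J^*$. A regular sequence is therefore locally asymptotically normal at rate $\sqrt{J^*}$, with information $\sigma_v^2/\sigma_\varepsilon^2$ for $\beta$. Inequality (4) is the local asymptotic minimax theorem for such experiments (van der Vaart and Wellner, 1996, Theorem 3.11.5). ∎

### A.2 Proof of Theorem 1

**Part (i).** If $\mu^2<2$, then $I+B\preceq3I$, so $J(P^1)\ge\operatorname{tr}B^2/3\ge J^*/3$. The right side of (5) exceeds 3, and the claim follows.

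Let $\mu^2\ge2$ and $k=k_*$. We prove that
$$d_k+J^*\le(2+k/\mu^2)\,n_k . \tag{8}$$
Since $4d_kJ^*\le(d_k+J^*)^2$, this gives $V(P^k)\le\{1+k/(2\mu^2)\}^2$. Then (5) follows from $k\le s_0\mu^2+2$.

Put $h=\mu^2/k-1$ and $\eta=(k-1)/(2k)$. The choice of $k$ gives $0\le h\le\sqrt\eta<1/\sqrt2$. Write $Q=Q_k$, $G=G_k$ and
$$q_j=z_j'Qz_j,\qquad \nu_j=\|Qz_j\|^2,\qquad r_j=z_j'Gz_j,\qquad \delta_j=\eta\,(1-r_j)/r_j .$$
By definition, $n_k=\mu^2\langle1-q_j\rangle$ and $J^*=\mu^2\langle1-z_j'G_{\mu^2}z_j\rangle$. By Lemma 1(iii),
$$d_k\le k\langle1-(1+\delta_j)\nu_j\rangle+\mu^2\langle1-2q_j+\nu_j\rangle .$$
Let $\Gamma=\{(2+k/\mu^2)n_k-d_k-J^*\}/k$. Substitution gives
$$\Gamma\ge\big\langle(1+h)z_j'G_{\mu^2}z_j-q_j-h\nu_j+\delta_j\nu_j\big\rangle . \tag{9}$$
We bound the right side in three steps. Let $m_j=\min(1-r_j,\,1/4)$.

First, $\Delta=G-Q$ satisfies $0\preceq\Delta\preceq I$ by Lemma 1(ii). In particular $q_j\le r_j$. Since $AG=GA\succeq0$,
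$$\langle\nu_j\rangle=\operatorname{tr}(AG^2)-2\operatorname{tr}(AG\Delta)+\operatorname{tr}(A\Delta^2)\le\langle z_j'G^2z_j+r_j-q_j\rangle . \tag{10}$$

Second, an eigenvalue $t\in(0,1]$ of $G$ corresponds to the eigenvalue $t/\{1+h(1-t)\}$ of $G_{\mu^2}$, and
$$\frac{(1+h)t}{1+h(1-t)}-t-ht^2=-\frac{h^2t^2(1-t)}{1+h(1-t)}\ge-h^2t^2(1-t).$$
The quantity $t^2(1-t)$ is at most $t/4$, and it is also at most the concave function $t(1-t)$. Jensen's inequality for the spectral measure of $G$ at $z_j$ therefore gives
$$z_j'\{(1+h)G_{\mu^2}-G-hG^2\}z_j\ge-h^2r_jm_j . \tag{11}$$

Third, $\nu_j\ge q_j^2\ge r_j(2q_j-r_j)$, so
$$\delta_j\nu_j\ge\eta m_jq_j^2/r_j\ge\eta m_j(2q_j-r_j). \tag{12}$$

Inserting (10)–(12) into (9) yields
$$\Gamma\ge\big\langle(\eta-h^2)\,r_jm_j+(1-h-2\eta m_j)(r_j-q_j)\big\rangle .$$
Both terms are nonnegative, because $h^2\le\eta$ and $1-h-2\eta m_j\ge1-1/\sqrt2-1/4>0$. This proves (8).

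**Part (ii).** *The design.* Let $\alpha=(1+2\sqrt2)/7\approx0.547$. Fix an integer $L\ge2$ and let $\Lambda$ be a large integer. Form $m_1=\lfloor\alpha\Lambda L^2\rfloor$ weak clusters of $\Lambda$ instruments each, and $m_2=\lfloor(1-\alpha)\Lambda/L\rfloor$ strong clusters of $\Lambda L^2$ instruments each. Put $\mu^2=K/(\Lambda L)=m_1/L+m_2L$.

Take orthonormal vectors $a_c$, one for each cluster, and $o_1,\dots,o_K$. If $j$ belongs to cluster $c$, let $z_j$ be the unit vector proportional to
$$\tilde z_j=a_c+\sum_{i=1}^Kt^i\,\Theta_{ij}\,o_i ,\qquad t>0 .$$
For a subset $S$, let $D(S)$ be $|S|$ minus the number of clusters that $S$ meets. The coefficient vectors supported on $S$ that sum to zero within every cluster form a space of dimension $D(S)$. Choose $\Theta$ so that, for every $S$, its first $D(S)$ rows define an invertible map on this space. This excludes only the zero sets of finitely many nonzero polynomials.

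For each $i\le D(S)$, the space then contains a vector $b$ such that the first $D(S)$ entries of $\Theta b$ form the $i$th unit vector. For this vector, $t^{-i}\sum_jb_j\tilde z_j=o_i+O(t)$. It follows that $Z$ has full column rank for small $t$, and that as $t\to0$,
$$P_S\to\sum_{c\text{ met by }S}a_ca_c'+\sum_{i\le D(S)}o_io_i' .$$
The limit of $B$ has eigenvalue $1/L$ on the weak $a_c$, eigenvalue $L$ on the strong $a_c$, and zero elsewhere. There are finitely many subsets, so we may work with these limits and choose $t$ small at the end.

Let $p_1$ and $p_2$ be the probabilities that a uniform subset $S$ of size $k$ meets a given weak cluster and a given strong cluster. Then
$$n_k=m_1p_1/L+m_2Lp_2,\qquad d_k=m_1(1+1/L)p_1^2+m_2(1+L)p_2^2+\omega_k .$$
Here $\omega_k=\sum_i\Pr\{D(S)\ge i\}^2=E\min\{D(S),D(S')\}$, where $S'$ is an independent copy of $S$. The sequence $\omega_k$ is nondecreasing. As $\Lambda\to\infty$, $J^*/\Lambda\to L/(1+L)$.

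Put $s=k/\mu^2$ and fix $\delta\in(0,1)$. We bound $J(P^k)$ over three ranges of $s$.

*Small subsets: $s\le\delta$.* We have $p_1\le s/L$ and $p_2\ge1-e^{-sL}$, so $s/p_2\le s+1/L$. Also $d_k\ge m_2Lp_2^2$, and $m_1/(m_2L^3)\le2$ for large $\Lambda$. Hence
$$J(P^k)/\Lambda\le(1-\alpha)(1+2\delta+2/L)^2 .$$

*Intermediate subsets: $\delta\le s\le1/\delta$.* Let $\Lambda\to\infty$ with $s$ convergent. A set of $M$ instruments is missed with probability $\prod_{i<k}\{1-M/(K-i)\}$, and $k/K\to0$. So $p_1\to1-e^{-s/L}$ and $p_2\to1-e^{-sL}$, and the events that two distinct clusters are met become uncorrelated. By Chebyshev's inequality the bounded variable $D(S)/\Lambda$ converges in probability to a constant, and
$$\omega_k/\Lambda=\alpha L^2(s/L-p_1)+(1-\alpha)(s-p_2/L)+o(1).$$
Now let $L\to\infty$. The limit of $J(P^k)/\Lambda$ converges, uniformly on $[\delta,1/\delta]$, to
$$\Psi(s)=\frac{(\alpha s+1-\alpha)^2}{\frac32\alpha s^2+(1-\alpha)(1+s)} .$$
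Expanding both sides verifies the identity
$$\tfrac32\alpha s^2+(1-\alpha)(1+s)-\gamma\,(\alpha s+1-\alpha)^2=\alpha s_0(s-s_0)^2 .$$
Therefore $\Psi\le1/\gamma$.

*Large subsets: $s\ge1/\delta$.* Monotonicity of $\omega_k$ and the previous case give $\omega_k/\Lambda\ge(1-\alpha)(1/\delta-1/L)+o(1)$, uniformly in $k$. By the Cauchy–Schwarz inequality,
$$J(P^k)\le m_1/L^2+(m_2L)^2/\omega_k\le\Lambda\{\alpha+\delta+o(1)\}.$$

Both $\alpha$ and $1-\alpha$ are smaller than $1/\gamma\approx0.598$. Taking $\delta$ small, we conclude that
$$\limsup_{L\to\infty}\ \limsup_{\Lambda\to\infty}\ \max_kJ(P^k)/J^*\le1/\gamma .$$
Choose a diagonal sequence with $L/\Lambda\to0$ and $t$ sufficiently small. It is regular. Repeating every row of $Z$ many times and rescaling leaves $Z'Z$ unchanged and makes the leverage vanish. Part (i) supplies the matching upper bound on $\min_kV(P^k)$. ∎

### A.3 Proof of Theorem 2

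Let $e=\varepsilon/\sigma_\varepsilon$, $w=v/\sigma_v$, $g=f/\sigma_v\sim\mathcal N(0,B)$ and $x=g+w$. Define the stacked vector
$$\xi_k=\big(P^kg,\ P^ke,\ P^kw,\ g'P^ke,\ g'P^kw,\ e'P^kw,\ e'P^ke-\operatorname{tr}P^k,\ w'P^kw-\operatorname{tr}P^k\big).$$
A *window* is the set of integers in $[\mu^2/C,\,C\mu^2]$ for a fixed $C\ge1$. We write $a\asymp_pb$ when $a/b$ and $b/a$ are both $O_p(1)$, and $c$ denotes a generic constant.

We use two standard facts. The first is Whittle's (1960, Theorem 2) inequality. If $\zeta$ has independent mean-zero entries with bounded eighth moments, then for a fixed vector $a$, a fixed matrix $W$ and $p=2,4$,
$$E|a'\zeta|^p\le c\|a\|^p,\qquad E|\zeta'W\zeta-E\zeta'W\zeta|^p\le c\|W\|^p .$$
By polarization it also covers $e'Ww$ for symmetric $W$. The second is that, for $W\succeq0$ with $\operatorname{tr}(WB)>0$,
$$g'Wg\asymp_p\operatorname{tr}(WB). \tag{13}$$
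Indeed, the ratio has mean one and its Laplace transform at $t>0$ is at most $(1+2t)^{-1/2}$.

The matrix $[y,X]$ is a fixed nonsingular transformation of $[e,x]$, and the eigenproblem (6) is equivariant under it. In the new coordinates $\hat\Omega$ becomes
$$\hat\Sigma=[e,w]'(I-P^K)[e,w]/(N-\bar K)=I+O_p(N^{-1/2}).$$
Subtracting a multiple of $\hat\Sigma$ shifts both roots equally, so we may work with
$$U_k=[e,x]'P^k[e,x]-\operatorname{tr}(P^k)\hat\Sigma=\operatorname{diag}(0,\,g'P^kg)+E_k .$$
Since $\operatorname{tr}P^k\le\bar K^{1/2}\|P^k\|$ and $\bar K/N\to0$, we have uniformly in $k$
$$\|E_k\|\le c\|\xi_k\|+o_p(1)\|P^k\|,\qquad (U_k)_{12}=e'P^kx+o_p(1)\|P^k\|. \tag{14}$$
Weyl's inequality, applied to $\hat\Sigma^{-1/2}U_k\hat\Sigma^{-1/2}$, gives uniformly in $k$
$$\hat n_k=\{1+o_p(1)\}\,g'P^kg+O_p(1)\|E_k\| . \tag{15}$$

*Step 1: the chosen size is close to a function of $g$.* Let $\bar T(k)=\lceil s_0\mu^2\,g'P^kg/n_k\rceil$ and $\bar k=\bar T(\bar T(1))$. By (13), $\bar T(1)\asymp_p\mu^2$. Since $g'P^kg$ is nondecreasing in $k$, (13) and Lemma 2(i) give $g'P^kg\asymp_pJ^*$ uniformly on each window. Hence $\bar k\asymp_p\mu^2$.

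Whittle's inequality gives $E\|\xi_1\|^2\le cd_1$. Moreover,
$$\frac{d_1}{n_1^2}=\frac{\operatorname{tr}B^2+\operatorname{tr}B^3}{(\operatorname{tr}B^2)^2}\to0,$$
because $\operatorname{tr}B^3\le(\operatorname{tr}B^2)^{3/2}$ and $\operatorname{tr}B^2\ge J^*$. By (14) and (15), $T(1)-\bar T(1)=o_p(\mu^2)$. Apply (14) and (15) again at $T(1)$, now with Lemmas 2 and 3, to obtain
$$\hat k-\bar k=o_p(\mu^2). \tag{16}$$

*Step 2: the conditional variance.* Put $P=P^{\bar k}$, $\bar n=g'Pg$ and $\bar d=\|Pg\|^2+\|P\|^2$. Step 1 and Lemma 2(i) give $\bar n\asymp_pJ^*$ and $\bar d=O_p(J^*)$. We claim that $\bar d\asymp_pJ^*$.

By passing to subsequences, we may assume that $\|H\|^2/J^*$ converges. If the limit is positive, the claim follows from $P^k\succeq H/C$ on a window.

If the limit is zero, let $\Pi$ be the spectral projection of $B$ for the eigenvalues above 1. Then
$$\operatorname{rank}\Pi+\|B(I-\Pi)\|^2\le4\|H\|^2=o(J^*).$$
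For nonrandom $k$ in a window, write $P^kg-\Pi g=P^k(I-\Pi)g-Q_k\Pi g$. Using $Q_k\preceq G_k$,
$$E\|P^kg-\Pi g\|^2\le\|P^k\|\,\|B(I-\Pi)\|+C\operatorname{rank}\Pi=o(J^*).$$
A finite grid and Lemma 3 give $\|P^kg-\Pi g\|^2=o_p(J^*)$ uniformly on the window. Since $\operatorname{tr}(B\Pi)\ge J^*-o(J^*)$, the claim follows from (13).

*Step 3: a central limit theorem.* Condition on $g$, so that $P$ is fixed. Let $\tau=\max_iP^K_{ii}$. Because $P=P^KP$, the Cauchy–Schwarz inequality gives
$$\sum_iP_{ii}^2\le\tau\|P\|^2,\qquad \iota_i:=(Pg)_i^2+(P^2)_{ii}\le\tau\bar d .$$
Also $\sum_i\iota_i=\bar d$. The diagonal part $\sum_iP_{ii}e_iw_i$ of $e'Px$ is thus $o_p(\bar d^{1/2})$.

The remaining part, $\sum_ie_i(Pg)_i+\sum_{i\ne j}P_{ij}e_iw_j$, is affine in each pair $(e_i,w_i)$. The coefficients are independent of that pair and have third absolute moments at most $c\,\iota_i^{3/2}$. Replace the pairs one at a time by standard normal pairs, which have the same first two moments. For a test function with bounded third derivative, Lindeberg's argument bounds the total change in expectation by
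$$c\sum_i(\iota_i/\bar d)^{3/2}\le c\sqrt\tau\to0 .$$

With normal pairs, $e'Px$ is $\mathcal N(0,\|Px\|^2)$ given $x$. Under either error law, $\|Px\|^2$ has conditional mean $\bar d$ and conditional variance at most $c\bar d$. Since $\bar d\to\infty$ in probability,
$$e'Px/\bar d^{1/2}\xrightarrow{d}\mathcal N(0,1),\qquad \|Px\|^2/\bar d\xrightarrow{p}1 . \tag{17}$$

*Step 4: expansion of the estimator.* By (14), (16) and Lemma 3, the matrix $U=U_{\hat k}$ satisfies
$$U_{11}=O_p(\sqrt{J^*}),\qquad U_{12}=e'Px+o_p(\sqrt{J^*}),\qquad U_{22}=\bar n\{1+o_p(1)\}.$$
The larger root of $\det(U-\lambda\hat\Sigma)=0$ is $\bar n\{1+o_p(1)\}$, and its normalized eigenvector tends to $(0,1)'$ up to sign. The product of the roots is $\det U/\det\hat\Sigma$, so the smaller root $\lambda_-$ is $O_p(\sqrt{J^*})$. Its eigenvector is $(1,-t)'$, where
$$t=\frac{U_{12}-\lambda_-\hat\Sigma_{12}}{U_{22}-\lambda_-\hat\Sigma_{22}}=\frac{e'Px}{\bar n}+o_p(1/\sqrt{J^*}).$$
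The residual $y-X\hat\beta$ is proportional to $e-tx$, which means that
$$\hat\beta-\beta=\frac{\sigma_\varepsilon t}{\sigma_v+\phi\sigma_\varepsilon t}.$$
Furthermore, $\pm\hat x=\{1+o_p(1)\}x+o_p(1)e$. Lemma 3 and (17) then give
$$\widehat{se}=\frac{\sigma_\varepsilon}{\sigma_v}\,\frac{\bar d^{1/2}}{\bar n}\,\{1+o_p(1)\}.$$
Together with Step 2 and (17), this proves the first two assertions.

*Step 5: regular sequences.* For nonrandom $k$ in a window, $g'P^kg$ and $\|P^kg\|^2$ have variances at most $2\|B\|_{op}n_k=o(J^{*2})$. A finite grid and Lemmas 2 and 3 give $g'P^kg/n_k\to1$ in probability, uniformly on the window. Hence $\bar k-k_*=o_p(\mu^2)$. The same lemmas then give $\bar n/n_{k_*}\to1$ and $\bar d/d_{k_*}\to1$ in probability. The remaining assertions follow from Step 4 and Theorem 1(i). ∎

### A.4 Proof of Theorem 3

(i) Put $P=P^{k_*}$ and $\chi=\mu^2/J^*$. We have $E\breve P=P$ and $E\breve P^2=P^2+(P-P^2)/R$. Also
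$$\operatorname{tr}\{(P-P^2)(I+B)\}\le k_*+\mu^2\le2\mu^2 .$$
Lemma 2(i) with $C=1/s_0$ gives $n_{k_*}\ge s_0J^*$. The function $n^2/d$ is jointly convex, so Jensen's inequality yields
$$\frac{J^*}{EJ(\breve P)}\le V(P)+\frac{2\mu^2J^*}{R\,n_{k_*}^2}\le V(P)+\frac{6\chi}{R}. \tag{18}$$
If $k_*\ge K$, then $\breve P=P$ and there is nothing to prove. Otherwise $\mu^2\le2K$, so $J^*\ge J(P^K)\ge\mu^4/(3K)$. Thus $\chi\le\sqrt{3\kappa}$, and $6\sqrt3<11$.

(ii) If $\chi\le(\kappa R)^{1/3}$, then by (18) some realization of $\breve P$ satisfies the bound. Otherwise take $W=P^K$. The formula in (7) gives $V(P^K)\le1+\kappa/\chi^2\le1+(\kappa/R^2)^{1/3}$.

(iii) All the quantities depend on $Z$ only through $Z'Z$. We may therefore take $z_j=\sqrt\rho\,a_c+\sqrt{1-\rho}\,o_j$ for $j$ in block $c$, with the $a_c$ and $o_j$ orthonormal.

Put $\lambda=\mu^2/K=1/(M\rho)\le1$. Then $\lambda^2K=mR\rho=m(R^2/M)^{1/3}\le m$. The matrix $B$ has $m$ eigenvalues in $[1,2]$, and its other $K-m$ nonzero eigenvalues are at most $\lambda$. Hence $m/2\le J^*\le3m$. With $\Pi=\sum_ca_ca_c'$, we also have
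$$B\preceq2\Pi+2\lambda I .$$

If $S$ has $i$ elements in block $c$, then $a_c'P_Sa_c=i\rho/(1-\rho+i\rho)$. Adding one instrument therefore raises $\operatorname{tr}(P_S\Pi)$ by at most $\rho$. Consequently,
$$\operatorname{tr}(P_S\Pi)\le\min(m,\rho|S|)\le(m\rho|S|)^{1/2}.$$

Let $W=\sum_{r=1}^Rb_rP_{S_r}$ with $b_r\ge0$. Then $\|W\|^2\ge\sum_rb_r^2|S_r|$. By the Cauchy–Schwarz inequality,
$$n(W)\le2\operatorname{tr}(W\Pi)+2\lambda\operatorname{tr}W\le\{2(m\rho R)^{1/2}+2\lambda K^{1/2}\}\|W\|=4(mR\rho)^{1/2}\|W\| .$$
Since $d(W)\ge\|W\|^2$, we get $J(W)\le16mR\rho$, and so $V(W)\ge(M/R^2)^{1/3}/32$. The claim follows from $\kappa\le2M$.

For the nested case, extend the nested subsets to an ordering of all the instruments. Let $\zeta_1,\dots,\zeta_K$ be the corresponding Gram–Schmidt basis. Any linear combination of the nested projections has the form $W=\sum_ib_i\zeta_i\zeta_i'$. We have $\zeta_i'\Pi\zeta_i\le\rho$ and $\sum_i\zeta_i'\Pi\zeta_i\le m$. With $R=1$,
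$$J(W)\le\sum_i(\zeta_i'B\zeta_i)^2\le8m\rho+8\lambda^2K=16m\rho ,$$
and the same conclusion follows. ∎

### A.5 Proof of Corollary 1

With $\mu^2=k$, Lemma 1(ii) gives $P^k\succeq H$. Moreover, $\operatorname{tr}(P^k-H)\le\operatorname{tr}B-\operatorname{tr}H=J^*$ and $\|H\|^2\le J^*$. Hence
$$\|P^k\|^2=\|H\|^2+\operatorname{tr}\{(P^k+H)(P^k-H)\}\le3J^* .$$
Let $t=g'P^kg\ge\theta J^*$. Since $\|P^kg\|^2\le t$, we have $J_f(P^k)\ge t^2/(t+3J^*)$, which is increasing in $t$. This proves the first claim.

If $g\sim\mathcal N(0,B)$, then $g'Hg$ has mean $J^*$ and variance at most $2\|B\|_{op}J^*$. So $\Pr(f\in\mathcal F)\to1$ along a regular sequence. Because the loss is bounded, each risk in (4) is at most the supremum over $f\in\mathcal F$ of the fixed-$f$ risk, plus $o(1)$. ∎

### A.6 Lemmas

**Lemma 1.** *The following hold for every $Z$.*

*(i) Let $k\ge0$, and let $c_j>0$ satisfy $c_j\ge z_j'Q_kz_j$. Put $\Phi=\langle z_jz_j'/c_j\rangle$. Then $P^{k+1}-P^k\succeq Q_k\Phi Q_k$.*

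*(ii) $Q_k\preceq G_k$ for all $k\ge0$.*

*(iii) Let $k\ge1$ and $\delta_j=\frac{k-1}{2k}\{(z_j'G_kz_j)^{-1}-1\}$. Then*
$$\|P^k\|^2\le k\big\langle1-(1+\delta_j)\|Q_kz_j\|^2\big\rangle .$$

*Proof.* (i) If $k\ge K$, both sides vanish. Let $k<K$. For any $S$, $j$ and vector $a$,
$$a'(P_{S\cup\{j\}}-P_S)a=\max_t\{2t\,a'(I-P_S)z_j-t^2z_j'(I-P_S)z_j\},$$
and this is zero when $j\in S$. Adding a uniform new element to a uniform subset $S$ of size $k$ produces a uniform subset of size $k+1$. So for any nonrandom $t_j$,
$$a'(P^{k+1}-P^k)a=\frac1{K-k}\sum_{j=1}^KE\,a'(P_{S\cup\{j\}}-P_S)a\ \ge\ \langle2t_ja'Q_kz_j-t_j^2c_j\rangle .$$
Take $t_j=a'Q_kz_j/c_j$.

(ii) We first show that, for $\Xi\succ0$ and $\Phi$ as in (i),
$$Q_k\preceq\Xi^{-1}\quad\Longrightarrow\quad Q_{k+1}\preceq(\Xi+\Phi)^{-1}. \tag{19}$$
Given $a$, let $b=(\Xi+\Phi)^{-1}a$, so that $a-\Phi b=\Xi b$. Using (i) and $(Q_ka-b)'\Phi(Q_ka-b)\ge0$,
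$$\begin{aligned}a'Q_{k+1}a&\le a'Q_ka-2b'\Phi Q_ka+b'\Phi b\\&\le(a-\Phi b)'Q_k(a-\Phi b)+b'\Phi b\\&\le b'(\Xi+\Phi)b=a'(\Xi+\Phi)^{-1}a .\end{aligned}$$
This proves (19). Starting from $Q_0=I$ and taking $c_j=1$ at every step gives (ii).

(iii) By (ii), we may repeat the induction with $c_j=z_j'G_iz_j$ at step $i$. The function
$$t\mapsto(z_j'G_tz_j)^{-1}=\min\{a'(I+tA)a:\ a'z_j=1\}$$
is concave and equals 1 at $t=0$. Comparing it with its chord on $[0,k]$ gives
$$\sum_{i=0}^{k-1}(z_j'G_iz_j)^{-1}\ge k(1+\delta_j).$$
Hence $Q_k\preceq\Xi^{-1}$ with $\Xi=I+k\langle(1+\delta_j)z_jz_j'\rangle$. This implies $Q_k^{1/2}\Xi Q_k^{1/2}\preceq I$, and so $Q_k\Xi Q_k\preceq Q_k$. Taking traces,
$$\operatorname{tr}(Q_k-Q_k^2)\ge k\langle(1+\delta_j)\|Q_kz_j\|^2\rangle .$$
Finally, $\|P^k\|^2=\operatorname{tr}P^k-\operatorname{tr}(Q_k-Q_k^2)$ and $\operatorname{tr}P^k\le k$. ∎

Let $F_k=\|P^k\|^2+n_k$. For $k\le l$ we have $\operatorname{tr}\{P^k(P^l-P^k)\}\ge0$, and therefore
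$$\|P^l-P^k\|^2\le\|P^l\|^2-\|P^k\|^2,\qquad \|P^l-P^k\|^2+n_l-n_k\le F_l-F_k. \tag{20}$$

**Lemma 2.** *Let $C\ge1$, and let $k\le l$ be integers in $[\mu^2/C,\,C\mu^2]$. With $c$ depending only on $C$:*

*(i) $P^k\succeq H/C$, $\ n_k\ge J^*/C$, and $J^*/C^2\le d_k\le F_k\le cJ^*$.*

*(ii) If $l-k\le\theta\mu^2$ with $0<\theta\le1$, then $F_l-F_k\le c\,\theta^{1/3}J^*$.*

*Proof.* (i) Lemma 1(ii) gives $P^k\succeq I-G_k\succeq H/C$, and hence $n_k\ge J^*/C$. Lemma 1(iii) gives
$$\|P^k\|^2\le k\operatorname{tr}\{A(I-Q_k^2)\}\le2Cn_k .$$
Thus $d_k\le F_k\le(1+2C)n_k$. Combining these with $n_k^2\le J^*d_k$ gives $n_k\le(1+2C)J^*$ and $d_k\ge J^*/C^2$.

(ii) Let $\Delta=P^{i+1}-P^i$. Then $\operatorname{tr}\Delta\le1=\operatorname{tr}A$, and $\Delta\succeq Q_iAQ_i$ by Lemma 1(i). Therefore
$$\|P^{i+1}\|^2-\|P^i\|^2\le2\operatorname{tr}\Delta-2\operatorname{tr}(Q_{i+1}\Delta)\le2\operatorname{tr}\{A(I-Q_iQ_{i+1}Q_i)\}.$$
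Moreover,
$$I-Q_iQ_{i+1}Q_i=(I-Q_i^2)+Q_iP^{i+1}Q_i\preceq2P^i+2P^{i+1}+2P^iP^{i+1}P^i\preceq6P^{i+1}.$$
Summing over $i$ gives $\|P^l\|^2-\|P^k\|^2\le12\theta n_l\le c\,\theta J^*$.

For $L\ge1$, let $\Pi$ be the spectral projection of $B$ for the eigenvalues above $L$. Then $\|B(I-\Pi)\|^2\le2LJ^*$ and $\operatorname{rank}\Pi\le2J^*/L$. Since $P^l-P^k\preceq Q_k\preceq G_k$, (20) yields
$$n_l-n_k\le\|B(I-\Pi)\|\,\|P^l-P^k\|+C\operatorname{rank}\Pi\le c\{(L\theta)^{1/2}+L^{-1}\}J^* .$$
Take $L=\theta^{-1/3}$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, let $k$ and $l$ range over a fixed window. Then $\max_k\|\xi_k\|=O_p(\sqrt{J^*})$. For each $\theta\in(0,1]$ and all large $N$,*
$$E\max_{|l-k|\le\theta\mu^2}\big\{\|\xi_l-\xi_k\|^4+(g'P^lg-g'P^kg)^2\big\}\le c\,\theta^{1/3}J^{*2}.$$

*Proof.* For any $0\le k\le l$, the matrix $\Delta=P^l-P^k$ satisfies $0\preceq\Delta\preceq I$. Normality of $g$ gives
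$$E\|\Delta g\|^4\le E(g'\Delta g)^2\le3(n_l-n_k)^2 . \tag{21}$$
Together with Whittle's inequality and (20), this gives $E\|\xi_l-\xi_k\|^4\le c(F_l-F_k)^2$.

Kolmogorov's chaining argument strengthens this to
$$E\max_{k\le i\le l}\|\xi_i-\xi_k\|^4\le c(F_l-F_k)^2 . \tag{22}$$
To see this, divide $[F_k,F_l]$ into $2^p$ equal intervals. Let $i_p$ be the smallest index in $[k,l]$ whose $F$-value lies in the same interval as $F_i$. Then $i_0=k$, and $\xi_{i_p}=\xi_i$ for large $p$. The pair $(i_{p-1},i_p)$ takes at most $2^p$ values, and its $F$-values differ by at most $2^{1-p}(F_l-F_k)$. The $L^4$ norm of the maximum is therefore at most $c\sum_p2^{p/4}2^{-p/2}(F_l-F_k)^{1/2}$, which proves (22).

The first claim follows from (22) with $k=0$ and Lemma 2(i). For the second, cut the window into consecutive blocks of length $\lfloor\theta\mu^2\rfloor$ that share endpoints, the last block possibly shorter. Any two indices within distance $\theta\mu^2$ lie in the same block or in adjacent blocks. By (21), (22) and the monotonicity of $g'P^kg$, the expectation is at most $c$ times the sum of the squared increments of $F$ over the blocks. By Lemma 2, each increment is at most $c\,\theta^{1/3}J^*$, and the increments sum to at most $cJ^*$. ∎
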